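# The Memory Price of Online Forgetting for the Debiased Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** An online-forgetting process must erase each data batch once $T$ newer batches have arrived. We ask how many bits it must carry between batches in order to estimate each of $p$ regression coefficients within a factor $1+\varepsilon$ of the efficiency bound for the retained data. In the standard Gaussian model with large batches and a long window, the answer for unbiased estimators is
$$(1+o(1))\,\frac{pT}{2}\log_2\Big(1+\frac1{\varepsilon T}\Big),$$
however sparse the coefficients are. Sparsity helps once some bias is allowed. For $s$-sparse coefficients, standardized bias at most $\kappa$ and $\varepsilon\ge1/T$, the optimal memory has order $s/\varepsilon+p/\min\{\sqrt\varepsilon,\varepsilon+\kappa\}$, with no logarithmic gap. The lower bounds only require the distribution of the published estimate to forget. The matching algorithms forget in their entire memory, and their estimators are asymptotically normal.

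**Key words and phrases:** Data removal, Debiased lasso, Memory constraint, Rate distortion, Statistical efficiency

## 1. Introduction

Retention rules require that a record stop influencing a model after a fixed time. Li et al. (2021) formalized this as the First-in-First-Delete scheme for linear regression. Guo, Zhang and Zhang extended it to high-dimensional inference. Their algorithm dOnFL maintains a debiased lasso on the last $T$ batches by adding the summary statistics of the newest batch and subtracting those of the oldest. To be able to subtract, it keeps a separate summary of every retained batch, which amounts to order $Tp^2$ real numbers.

Some of this storage is caused by the deletion rule itself. An ordinary online method merges the past into running sums, but a merged sum must be discarded when its oldest term expires. This suggests a question: *how much must an efficient debiased estimator remember in order to forget on time?*

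Memory lower bounds for data removal are known when the deletion requests are arbitrary and a retrained answer must be reproduced (Ghazi et al., 2023; Cherapanamjeri et al., 2025; Radić et al., 2026). In our problem the deletions are known in advance, and any accurate estimator is acceptable. Immorlica et al. (2024) study scheduled deletion, but their memory is a subset of recent records whose selection may depend on expired ones. Steinhardt and Duchi (2015) and Wu et al. (2026) give rates for estimation under memory constraints without deletion.

The closest algorithms are those for sliding-window sums (Datar et al., 2002; Ben Basat et al., 2016). They control worst-case error, and their states depend on expired data. At the accuracy needed here, the additive-error algorithm of Ben Basat et al. uses order $\sqrt{T/\varepsilon}$ bits per bounded coordinate when $\varepsilon\ge1/T$.

Our contributions are as follows. First, we find the optimal memory for unbiased estimation, including its constant. It is asymptotically $p\Psi(\varepsilon)$, where
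$$\Psi(\varepsilon):=\frac T2\log_2\Big(1+\frac1{\varepsilon T}\Big).$$
Equivalently, a budget of $x$ bits per coefficient per batch loses the information in $1/(4^x-1)$ batches. One bit loses a third of one batch, however long the window is. When $\varepsilon T\to\infty$, the memory is asymptotically $p/(2\varepsilon\log2)$, which does not depend on $T$.

Second, we show that debiasing has its own memory price. Without a bias constraint, the optimal order drops from $p/\varepsilon$ to $s/\varepsilon+p/\sqrt\varepsilon$. We determine the order for every intermediate bias constraint. The algorithm attaining it also handles an unknown covariance matrix through nodewise lasso.

Several ingredients are borrowed. The function $\frac12\log(1+1/d)$ is the sequential rate-distortion function of a Gaussian random walk (Gorbunov and Pinsker, 1973; Tatikonda et al., 2004), and predictive schemes for such problems are classical (see Derpich and Østergaard, 2012). We use the channel simulation of Li and El Gamal (2018) and the differential-inequality method of Hodges and Lehmann (1951). That a small increase in maximum risk buys a much larger gain near one point goes back to Bickel (1983). To our knowledge, the reduction of forgetting to a sequential coding problem in reversed time, and the two resulting memory laws, are new.

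Section 2 gives the model and the algorithms. Section 3 states the theory, and Section 4 concludes. The proofs are in the Supplementary Materials that follow.

### 1.1 Notations

We write $\|x\|$ for the Euclidean norm and $\|U\|_k=(E|U|^k)^{1/k}$ for a random variable $U$. Logarithms without a subscript are natural. The positive constants $c,C$ may change between lines and depend only on fixed model constants; $C_\eta$ may also depend on $\eta$. The symbols $\lesssim$ and $\asymp$ hide such constants.

Integers are stored in the prefix code of Elias (1975). It spends at most $\log_2K+2\log_2(1+\log_2K)+1$ bits on $K\ge1$, and $O(1+\log(1+|z|))$ bits on a signed integer $z$.

## 2. Online-Forgetting Processes with Limited Memory

### 2.1 Set-up

Independent batches $D_b=\{y^{(b)},X^{(b)}\}$, each with an even number $n$ of samples, follow
$$y^{(b)}=X^{(b)}\beta+e^{(b)},\qquad \beta\in\mathcal B_s:=\{\beta\in[-1,1]^p:\|\beta\|_0\le s\},$$
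where $1\le s\le p$. The rows of $X^{(b)}$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $e^{(b)}\sim\mathcal N(0,\sigma^2I)$. Put $\Theta=\Sigma^{-1}$, $N=nT$ and $a=b-T+1$. The window at time $b$ is $D_{[a,b]}=\{D_a,\dots,D_b\}$, with nonpositive indices omitted.

In the *standard model*, $\Sigma=I$ and $\sigma=1$ are known. In the *general model* they are unknown, $\sigma$ and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and each column $\Theta_r$ has at most $s$ nonzero entries.

A process starts with empty memory and performs measurable updates
$$(M_b,\hat\beta^{(b)})=F_b(M_{b-1},D_b,\omega).$$
Here $\omega$ is a read-only random seed independent of the data. The possible values of $M_b$ form a prefix-free set of binary strings. The *memory* of the process is the supremum of the expected length $E|M_b|$ over $b$ and the parameters. The clock, the seed and the workspace used within one update are not charged.

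The process *forgets perfectly* if $(M_b,\hat\beta^{(b)})$ is a function of $(D_{[a,b]},\omega)$. It *forgets weakly* if the conditional law of $\hat\beta^{(b)}$ given the data depends only on $D_{[a,b]}$. Weak forgetting puts no restriction on the contents of the memory.

We require, for all $b\ge T$, all $r$ and all parameter values,
$$N\,E(\hat\beta_r^{(b)}-\beta_r)^2\le(1+\varepsilon)\sigma^2\Theta_{rr},\qquad \sqrt N\,|E\hat\beta^{(b)}_r-\beta_r|\le\kappa. \tag{2.1}$$
The benchmark $\sigma^2\Theta_{rr}$ is the usual asymptotic variance of the debiased lasso. The value $\kappa=\infty$ removes the bias constraint.

### 2.2 Bias-correction

We first reduce each batch to one vector, using a sample-split version of the debiased lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2018).

Split $D_j$ into halves $(X_k,y_k)$, $k=1,2$, of size $m=n/2$. On half $k$, let $\check\beta_k$ be the lasso estimate clipped to $[-1,1]^p$. In the standard model let $\check\Theta_k=I$. In the general model, obtain row $r$ of $\check\Theta_k$ by a lasso regression of column $r$ on the other columns. That is, put $1$ in position $r$ and the negated coefficients elsewhere, divide by the mean squared residual, and project onto the ball of radius $C_0$. All penalties equal a large constant times $\sqrt{\log(pn)/n}$.

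Compute
$$\frac{\sqrt n}{2}\sum_{k=1}^2\Big\{\check\beta_{3-k}+\frac1m\check\Theta_{3-k}X_k^\top(y_k-X_k\check\beta_{3-k})\Big\}. \tag{2.2}$$
The summary $v_j$ is obtained from (2.2) by independent unbiased random rounding of each entry to $N^{-1}\mathbb Z$.

It remains to estimate the mean $\mu$ of the stream $v_1,v_2,\dots$ while forgetting. We write $\bar v=T^{-1}\sum_{j=a}^bv_j$ for the exact window mean.

### 2.3 Unbiased Estimation

A predictive code corrects earlier rounding errors when it encodes the next term. If it is run forward in time, it passes information from old batches into the code of new ones. We therefore run it backward, inside blocks.

We use the following result (Li and El Gamal, 2018, proof of Theorem 1). Let $\bar Y_1,\bar Y_2,\dots$ be independent draws from a law $Q$, and let $\Gamma_1<\Gamma_2<\cdots$ be an independent unit-rate Poisson process. For $P\ll Q$, the index $K=\arg\min_i\Gamma_i/\frac{dP}{dQ}(\bar Y_i)$ satisfies
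$$\bar Y_K\sim P,\qquad E\log_2K\le \mathrm{KL}(P\|Q)/\log2+2. \tag{2.3}$$

Fix $d>0$ and take $Q=\mathcal N(0,(1+d)^2I_p)$. The seed contains an independent copy of $(\bar Y_i,\Gamma_i)_{i\ge1}$ for every time index. Let $L=\lfloor\sqrt T\rfloor$. Block $k$ is $\{(k-1)L+1,\dots,kL\}$, and $\bar v_{[k]}$ is the mean of its inputs.

---
**Algorithm 1** Backward predictive coding

1. **Collect.** Keep exactly the inputs in the unfinished block and in the last finished block. Also keep the exact sum of every finished block contained in the window.
2. **Encode.** When block $k+1$ finishes, set $\hat B_0=0$ and $B_u=\sum_{l=1}^u(v_{kL+1-l}-\bar v_{[k+1]})$. For $u=1,\dots,L$:
   - use (2.3) to draw $Y_u\sim\mathcal N(B_u-\hat B_{u-1},\,d(1+d)I_p)$, and store its index as $K_{kL+1-u}$;
   - set $\hat B_u=\hat B_{u-1}+Y_u/(1+d)$.

   Then erase the inputs of block $k$.
3. **Clear.** Erase $K_{a-1}$ and any block sum involving $v_{a-1}$.
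4. **Output.** Write $a=kL+1-u$ with $1\le u\le L$. Recover $\hat B_u$ from $K_a,\dots,K_{kL}$, and return
$$\hat\mu=\frac1T\Big(\hat B_u+u\bar v_{[k+1]}+\sum_{j=kL+1}^bv_j\Big).$$
---

### 2.4 Estimation with Shrinkage

The second algorithm treats each coordinate separately. It stores the past more coarsely when later data suggest that the coordinate is near zero. A slight shrinkage of the output pays for the resulting error.

A *node* is a dyadic interval $I=\{l2^k+1,\dots,(l+1)2^k\}$, and $S_I=\sum_{j\in I}v_j$. Every integer interval $(i,j]$ is the disjoint union of its maximal nodes. We denote this family by $\mathcal I(i,j]$. It contains at most two nodes of each length.

Fix $\eta\in(0,1)$ and a power of two $H$ with $1\le H\le\sqrt T$. *Cell* $i$ is $((i-1)H,iH]$. It has a resolution $G_i$, initially $1$. A node $I$ is *attached* to the cell containing its right endpoint, and $G_I$ denotes that cell's resolution.

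A node inside the window is *kept* if $|I|\ge G_I$. It is stored as the integer $q_I$ and decoded as $\hat S_I$, where
$$q_I=\Big\lfloor\frac{\sqrt{|I|}\,S_I/\eta+U_I}{G_I}\Big\rfloor,\qquad \hat S_I=\frac{\eta}{\sqrt{|I|}}\big\{G_I(q_I+\tfrac12)-U_I\big\}. \tag{2.4}$$
The dithers $U_I$ are independent, uniform on $[0,H)$, and part of the seed. Finally, let
$$w(x)=(1+|x|)^{-3/2},\qquad h(x)=\int_0^xw(t)\,dt,\qquad\lambda=\eta H/T.$$

---
**Algorithm 2** Thinning and shrinkage, for one coordinate

1. **Collect.** Maintain exact running sums for the unfinished nodes of length at most $T$. When a node finishes, replace its sum by $q_I$.
2. **Clear.** Erase the nodes containing $a-1$, and the resolutions of cells lying before $a$.
3. **Thin.** Go from newest to oldest through the cells $i$ with $k:=b-iH\in\{H,2H,4H,\dots\}$ and $k<T$. Compute
$$\hat Z_{i,k}=\frac1{\sqrt k}\sum_{I\in\mathcal I(iH,b]}\hat S_I,\qquad t_{i,k}=\frac{\eta^2H(k/T)^{3/4}}{1+\hat Z_{i,k}^2}.$$
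While $2G_i\le t_{i,k}$, double $G_i$, replace $q_I$ by $\lfloor q_I/2\rfloor$ for the attached nodes, and erase those with $|I|<G_i$.
4. **Output.** Summing over the kept nodes of $\mathcal I(a-1,b]$, let $\tilde\theta=\sqrt T\sum\hat S_I/\sum|I|$. Return $\hat\mu=\{\tilde\theta-\lambda h(\tilde\theta)\}/\sqrt T$.
5. **Store.** Write the running sums, each $\log_2(H/G_i)$ in unary, and a centre $\mu'\in T^{-1}\mathbb Z\cap[-N,N]$. Write each $q_I$ as its difference from the integer that (2.4) gives for $S_I=\mu'|I|$. Use the smallest centre that minimizes the total length.
---

Since $G_i\le H$ always holds, nodes of length at least $H$ are never thinned. The nodes needed in Step 3 are therefore available.

## 3. Optimal Memory

All limits are taken along sequences with $p\to\infty$ that satisfy the following conditions.

**Assumption 1.** *(i) $\log^4N=o(\min\{T,1/\varepsilon\})$. (ii) $s\log(pn)=o(n\varepsilon)$.*

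Part (i) makes bookkeeping negligible, and part (ii) makes the pilot lasso accurate enough. For example, one may take $T=1/\varepsilon=s=n^{1/4}$ and $\log p=n^{1/5}$. In the general model we also assume
$$s\log(pn)\sqrt{T/n}=o(\varepsilon). \tag{3.1}$$

Call an i.i.d. stream of vectors *regular* if its mean lies in $[-N,N]^p$, its coordinates have variances $\sigma_r^2\ge c$ and eighth central moments at most $C$, and its entries lie on a known grid of spacing at least $N^{-2}$. A sum of at most $N$ such entries can be stored exactly in $O(\log N)$ expected bits.

**Lemma 1.** *Under these assumptions the summaries $v_j$ form a regular stream, with $\sigma_r^2=(1+o(\varepsilon))\sigma^2\Theta_{rr}$. In the standard model $\mu=\sqrt n\beta$. In the general model $\mu_r=\sqrt n\beta_r+o(\varepsilon/\sqrt T)$. These statements are uniform in $r$ and the parameters.*

The next two propositions hold for any regular stream and any window length $16\le T\le N$.

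**Proposition 1.** *Suppose $\max_r\sigma_r^2\le\bar\sigma^2$, where $\bar\sigma\ge1$. Algorithm 1 forgets perfectly. The difference $\hat\mu_r-\bar v_r$ has mean zero, is uncorrelated with $\bar v_r$, and satisfies*
$$T^2E(\hat\mu_r-\bar v_r)^2\le\bar\sigma^2(d+d^2/L).$$
*The memory is at most $T\{R+2\log_2(3+R)+3\}+Cp\sqrt T\log N$, where*
$$R=\frac p{2\log2}\Big\{\log\Big(1+\frac1d\Big)+\frac{\bar\sigma^2-1}{1+d}+\frac{\bar\sigma^2}L\Big\}.$$

**Proposition 2.** *For every sufficiently small constant $\eta$, Algorithm 2 forgets perfectly and satisfies*
$$TE(\hat\mu_r-\mu_r)^2\le\sigma_r^2+\frac{C\eta^2}T,\qquad\sqrt T|E\hat\mu_r-\mu_r|\le\frac{C\eta H}T,\qquad TE(\hat\mu_r-\bar v_r)^2\le\frac{CH}T.$$
*If at most $s$ coordinates have $|\mu_r|>T^{-1/2}$, the memory is at most $C_\eta(sT+pT/H+p\log^2N)$.*

For the lower bounds we work in the standard model. Define
$$Z^{(b)}=\frac1{\sqrt N}\sum_{j=a}^b(X^{(j)})^\top e^{(j)},\qquad\delta_r^{(b)}(\beta)=E_\beta\big\{\sqrt N(\hat\beta_r^{(b)}-\beta_r)-Z_r^{(b)}\big\}^2,$$
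and put $\kappa_*=\min\{\sqrt\varepsilon,\varepsilon+\kappa\}$. Lemma 2 says that an efficient estimator must track the score $Z^{(b)}$. Lemma 3 gives the cost of tracking it while forgetting.

**Lemma 2.** *Suppose Assumption 1 holds and a weakly forgetting process satisfies (2.1). Let $b\ge T$.*

*(a) If $\kappa=0$, then $\delta_r^{(b)}(0)\le\varepsilon$ for all $r$.*

*(b) Let $\beta_1,\dots,\beta_s$ be independent with density $\frac32(1-|x|)^2$ on $[-1,1]$, and let the other coordinates be zero. Then $E\delta_r^{(b)}(\beta)\le(\sqrt\varepsilon+7/\sqrt N)^2$ for $r\le s$.*

*(c) After the outputs are clipped to $[-1,1]$, we have $\delta_r^{(b)}(0)\le C\kappa_*$ for all $r$.*

**Lemma 3.** *Consider a weakly forgetting process, any prior on $\mathcal B_s$, and a set $J$ of $q$ coordinates. If $E\delta_r^{(b)}(\beta)\le\delta$ for all $r\in J$ and $T<b<2T$, then*
$$E|M_T|\ge q\Big\{\Big(1-\frac1T\Big)\Psi(\delta')-\frac12\log_2T\Big\},\qquad\delta'=\big(\sqrt\delta+\sqrt{2/n}\big)^2.$$

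Let $\mathsf M(\varepsilon,\kappa)$ be the infimal memory of a forgetting process that satisfies (2.1) in the standard model. The next two theorems hold whether forgetting is required to be weak or perfect.

**Theorem 1.** *Under Assumption 1, for every $s$,*
$$\mathsf M(\varepsilon,0)=(1+o(1))\,\frac{pT}2\log_2\Big(1+\frac1{\varepsilon T}\Big).$$
*If $s=p$, the same formula holds for $\mathsf M(\varepsilon,\kappa)$ for every $\kappa\in[0,\infty]$.*

**Theorem 2.** *Under Assumption 1, if $\varepsilon\ge1/T$, then uniformly in $\kappa\in[0,\infty]$,*
$$\mathsf M(\varepsilon,\kappa)\asymp\frac s\varepsilon+\frac p{\min\{\sqrt\varepsilon,\ \varepsilon+\kappa\}}.$$
*If also (3.1) holds and $\kappa\ge\varepsilon$, the optimal memory in the general model has the same order.*

**Corollary 1.** *The processes constructed for Theorems 1 and 2 satisfy*
$$\frac{\sqrt N(\hat\beta_r^{(b)}-\beta_r)}{\sigma\sqrt{\Theta_{rr}}}\xrightarrow{d}\mathcal N(0,1),$$
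*uniformly in $b\ge T$, $r$ and the parameters. In particular, in the standard model, $\hat\beta_r^{(b)}\pm\Phi^{-1}(1-\alpha/2)/\sqrt N$ is an asymptotic $(1-\alpha)$-confidence interval.*

For illustration, suppose one batch of information may be lost, so that $\varepsilon=1/T$. An unbiased estimator then needs $(1+o(1))pT/2$ bits. A slightly biased estimator with the same risk guarantee and the same limiting distribution needs only order $sT+p\sqrt T$ bits.

**Remark 1.** *This memory is the price of deleting on time. If deletion could be postponed by $T$ batches, one could split time into groups of $T$ batches and keep only the sums of the $v_j$ over the last finished group and the current one. In the standard model this meets (2.1) with $\kappa=0$ in $O(p\log N)$ bits.*

## 4. Conclusion

An efficient estimator that forgets on time must retain the path of the score, viewed backward from the present, and its record of each part of that path must not rely on older data. This determines the memory of unbiased estimation up to a factor $1+o(1)$. In sparse models, a vanishing bias allows the null coordinates to be stored much more coarsely, and Theorem 2 gives the order of the saving.

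Several questions remain. We have not determined the constant in Theorem 2 outside the cases covered by Theorem 1. Algorithm 2 uses scalar operations, but we make no claim of computational efficiency for the search in (2.3). Finally, our upper bounds need batches large enough to fit a pilot lasso. For smaller batches, the memory needed to learn the nuisance parameters would also have to be counted.

## Supplementary Materials

### S1. Proof of Lemma 1

Put $\varrho^2=s\log(pn)/n$. We use the standard lasso bound (Bickel et al., 2009; Raskutti et al., 2010) in the following form. Suppose the design is Gaussian with covariance eigenvalues bounded above and below, the noise is independent and Gaussian with bounded variance, the coefficient vector is $s$-sparse, and $\varrho\to0$. With our penalty, the lasso error $\Delta$ satisfies $\|\Delta\|^2+\|X\Delta\|^2/m\le C\varrho^2$ with probability at least $1-(pn)^{-20}$.

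This also applies to the nodewise regressions. Together with chi-square concentration, it shows that each mean squared residual is within $C\varrho$ of $1/\Theta_{rr}$, except with probability $C(pn)^{-20}$. On the exceptional events, clipping and projection bound the errors by $2\sqrt p$ and $2C_0$. Thus, for the pilots from either half, with $\Delta=\check\beta-\beta$ and $\check\Theta_r^\top$ the $r$-th row of $\check\Theta$,
$$E\|\Delta\|^{16}+E\|\check\Theta_r-\Theta_r\|^{16}\le C\varrho^{16}.$$

Subtracting $\beta_r$ from coordinate $r$ of the $k$-th brace in (2.2) gives
$$\frac{\Theta_r^\top X_k^\top e_k}m+\frac{(\check\Theta_r-\Theta_r)^\top X_k^\top e_k}m+\check\Theta_r^\top\Big(\Sigma-\frac{X_k^\top X_k}m\Big)\Delta-(\check\Theta_r-\Theta_r)^\top\Sigma\Delta.$$
The two first terms together contribute to (2.2) a centered variable with variance $\sigma^2\Theta_{rr}$ and bounded eighth moment. Given the other half, the second and third terms are averages of centered independent variables. By Rosenthal's inequality, they contribute $O(\varrho)$ in $L^8$. The fourth contributes $O(\sqrt n\varrho^2)$. Under (3.1), both remainders are $o(\varepsilon/\sqrt T)$, which proves the claims in the general model.

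In the standard model the second and fourth terms vanish. The third is centered given the other half, and it does not involve $e_k$. It is therefore uncorrelated with the first terms of both halves. So the mean is exactly $\sqrt n\beta_r$, and the variance is $1+O(\varrho^2)=1+o(\varepsilon)$.

In both models, rounding preserves the mean and adds at most $N^{-2}$ to the variance. ∎

### S2. Proof of Proposition 1

The index $K_j$ depends only on the seed and on inputs with time index at least $j$. All exactly stored quantities involve only inputs in the window. Hence forgetting is perfect. Since $T\ge3L$, block $k+1$ in Step 4 is finished and inside the window, so the output is computable.

Let $\rho=d/(1+d)$, $z_l=v_{kL+1-l}-\bar v_{[k+1]}$, $x_u=B_u-\hat B_{u-1}$ and $\phi_u=B_u-\hat B_u$. By (2.3), $Y_u=x_u+\sqrt{d(1+d)}\,\zeta_u$, where the $\zeta_u$ are independent standard normal vectors, independent of the stream. Then $x_u=\phi_{u-1}+z_u$ and $\phi_u=\rho x_u-\sqrt\rho\,\zeta_u$. Therefore
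$$\phi_u=\sum_{l=1}^u\rho^{u-l}(\rho z_l-\sqrt\rho\,\zeta_l),\qquad\hat\mu=\bar v-\phi_u/T.$$
Each $z_l$ is centered. For $l\le u$, the covariance of $z_{l,r}$ with $T\bar v_r$ is $\sigma_r^2-\sigma_r^2=0$. So $\phi_{u,r}$ is centered and uncorrelated with $\bar v_r$.

The inputs of block $k$, the mean $\bar v_{[k+1]}$ and the $\zeta_l$ are independent. Summing geometric series gives
$$E\phi_{u,r}^2\le\bar\sigma^2\Big\{\frac{\rho^2+\rho}{1-\rho^2}+\frac{d^2}L\Big\}=\bar\sigma^2\Big(d+\frac{d^2}L\Big),\qquad Ex_{u,r}^2\le\bar\sigma^2\Big\{1+d+\frac{(1+d)^2}L\Big\}.$$

The divergence in (2.3) at step $u$ equals
$$\frac p2\Big\{\log\Big(1+\frac1d\Big)-\frac1{1+d}\Big\}+\frac{\|x_u\|^2}{2(1+d)^2}.$$
Hence $E\log_2K_j\le R+2$. By Jensen's inequality, each of the at most $T$ indices takes at most $R+2\log_2(3+R)+3$ expected bits. The $O(L+T/L)$ exactly stored vectors take $O(p\sqrt T\log N)$ bits. ∎

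### S3. Proof of Proposition 2

Fix a coordinate and a time $b$, and put $\theta=\sqrt T\mu$. The constants $c,C$ do not depend on $\eta$.

*Step 1: dependence on the data.* A test of cell $i$ uses only nodes lying after $iH$, and these are attached to later cells. By induction over the updates, $G_i$ is a function of the inputs after $iH$ and the dithers of nodes lying after $iH$. Every stored quantity is therefore a function of the window and the seed, and so is the string written in Step 5 of the algorithm. This proves perfect forgetting.

For a node $I$, let $\mathcal F_I$ be generated by the inputs after $I$ and the dithers of nodes lying after $I$. Then $G_I$ is $\mathcal F_I$-measurable, while $(S_I,U_I)$ is independent of $\mathcal F_I$. Put $\xi_I=S_I-\mu|I|$ and $\phi_I=\hat S_I-S_I$. Since $G_I$ divides $H$, given $(\mathcal F_I,S_I)$ the error $\phi_I$ is uniform on an interval centered at zero, of length $\eta G_I/\sqrt{|I|}$.

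*Step 2: size of the resolutions.* The nodes in a test have length at least $H$, with at most two of each length. Their rounding errors thus sum to at most $C\sqrt H\le C\sqrt k$ in absolute value. By Rosenthal's inequality,
$$\big\|\hat Z_{i,k}-\theta\sqrt{k/T}\big\|_8\le C. \tag{S.1}$$
Let $t_i=\sum_kt_{i,k}$, summed over the tests made so far, so that $G_i\le\max\{1,t_i\}$. The inequality $1+y^2\le2(1+z^2)\{1+(z-y)^2\}$ and (S.1) give
$$\|t_i\|_4\le C\eta^2H\sum_k\frac{(k/T)^{3/4}}{1+\theta^2k/T}\le C\eta^2Hw(\theta)=:\gamma. \tag{S.2}$$
For the last inequality, split the dyadic sum at $k/T=(1+|\theta|)^{-2}$. Both parts are then bounded by geometric series.

*Step 3: error before shrinkage.* Sums over $I$ now run over $\mathcal I(a-1,b]$. Let $R_I=1\{G_I\le|I|\}$, and let $\Lambda=\sum(1-R_I)|I|$ be the missing length. A missing node has length at most $H/2$, so $\Lambda\le2H\le T/2$. Its cell also has $t_i>|I|$. By (S.2) and Markov's inequality,
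$$\|\Lambda\|_2\le\sum_I|I|\min\{1,\gamma^2/|I|^2\}\le C\gamma.$$
For a kept node, $G_I^2\le1+\min\{t_i,|I|\}^2$. Therefore
$$\sum_IE(R_I\phi_I^2)\le\eta^2\sum_I\Big(\frac1{|I|}+\min\Big\{|I|,\frac{\gamma^2}{|I|}\Big\}\Big)\le C\eta^2(1+\gamma).$$

Let $W=T^{-1/2}\sum_IR_I(\xi_I+\phi_I)$. By Step 1, its terms are martingale differences when ordered from newest to oldest. Hence
$$EW=0,\qquad \sigma_r^2/2\le EW^2\le\sigma_r^2+C(\eta^2+\gamma)/T.$$
Kept nodes have $|\phi_I|\le\sqrt{|I|}$, so $\|W\|_4\le CT^{-1/2}\sum\sqrt{|I|}\le C$. The error $\mathcal E=\tilde\theta-\theta$ equals $W/(1-\Lambda/T)$. By the Cauchy–Schwarz inequality,
$$|E\mathcal E|\le C\gamma/T,\qquad c\le E\mathcal E^2\le\sigma_r^2+C(\eta^2+\gamma)/T,\qquad\|\mathcal E\|_4\le C. \tag{S.3}$$

*Step 4: gain from shrinkage.* By (S.3), there is a constant $K$ with $E[\mathcal E^2;|\mathcal E|\le K]\ge c$. The function $h$ is increasing, $|h|\le2$, and $h'\ge cw(\theta)$ on $[\theta-K,\theta+K]$. Thus
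$$E[\mathcal Eh(\theta+\mathcal E)]=E\big[\mathcal E\{h(\theta+\mathcal E)-h(\theta)\}\big]+h(\theta)E\mathcal E\ge cw(\theta)-C\gamma/T.$$
We have $\gamma/T=C\eta\lambda w(\theta)$ and $\lambda^2\le\eta^2/T$. Consequently,
$$TE(\hat\mu-\mu)^2=E\{\mathcal E-\lambda h(\theta+\mathcal E)\}^2\le\sigma_r^2+\frac{C\eta^2}T+(C\eta-2c)\lambda w(\theta).$$
The last term is negative for small $\eta$, which proves the risk bound. The standardized bias is at most $2\lambda+C\gamma/T\le C\eta H/T$.

The difference $W-\sqrt T(\bar v-\mu)$ is $T^{-1/2}$ times the sum of the martingale differences $R_I\phi_I-(1-R_I)\xi_I$. Its second moment is at most $CH/T$. Also $\|\mathcal E-W\|_2+2\lambda\le CH/T$. This proves the third bound.

*Step 5: memory.* The running sums and the centre take $O(\log^2N)$ expected bits. For an upper bound we may use the centre nearest to $\mu$. Then $E|S_I-\mu'|I||\le C\sqrt{|I|}$. Since $S_I$ is independent of $G_I$, a kept node takes at most $C_\eta\{1+\log(|I|/G_I)\}$ expected bits given $G_I$.

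The kept nodes of length at most $H$ in cell $i$, together with the code for $G_i$, therefore take at most
$$C_\eta E\sum_{G_i\le2^l\le H}\frac H{2^l}\Big(1+\log\frac{2^l}{G_i}\Big)\le C_\eta E\frac H{G_i}$$
expected bits.

Suppose $\nu_i$ longer nodes inside the window are attached to cell $i$. Their lengths are $2H,\dots,2^{\nu_i}H$, so they take at most $C_\eta\{\nu_i^2+E(H/G_i)\}$ expected bits. At most $T/(2^lH)$ cells have $\nu_i\ge l$, whence $\sum\nu_i^2\le CT/H$. The total for the coordinate is thus at most
$$C_\eta\Big\{\log^2N+\frac TH+\sum_iE\frac H{G_i}\Big\}.$$

The last sum is always $O(T)$. Now suppose $|\theta|\le1$. A cell of age $b-iH\ge H$ has been tested with some $k>(b-iH)/2$, and $G_i\ge t_{i,k}/2$. By (S.1),
$$E(H/G_i)\le C_\eta\{T/(b-iH)\}^{3/4}.$$
At most two cells are younger. The sum is then at most
$$2H+C_\eta\sum_{1\le l\le T/H}\Big(\frac T{lH}\Big)^{3/4}\le C_\eta\frac TH.$$
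Adding over the coordinates completes the proof. ∎

### S4. Proof of Lemma 2

Fix $b$ and $r$, and write $Z=Z_r^{(b)}$. Fix the other coefficients, with at most $s-1$ of them nonzero. Put $\beta_r=\theta/\sqrt N$ for $|\theta|\le\sqrt N$. Let $\delta(\theta)=\delta_r^{(b)}(\beta)$, and let $f(\theta)=E_\theta(\sqrt N\hat\beta_r-\theta)$ be the standardized bias.

By weak forgetting, $\hat\beta_r$ is a randomized estimator based on the window alone. Let $x_r\in\mathbb R^N$ be column $r$ of the window's design, and let $V=\|x_r\|^2/N$. The likelihood ratio of $\theta+t$ to $\theta$ is $L_t=\exp(tZ-t^2V/2)$. We have $EZ^2=1$, $EL_tZ=t$ and, for small $t$, $EL_t^2=(1-2t^2/N)^{-N/2}$. It follows that $(L_t-1)/t\to Z$ in $L^2$.

Hence $f$ is differentiable, with $1+f'(\theta)=E_\theta[(\sqrt N\hat\beta_r-\theta)Z]$. This derivative is bounded by (2.1). Expanding the square that defines $\delta$, and using $EZ=0$, gives
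$$f(\theta)^2\le\delta(\theta)\le\varepsilon-2f'(\theta). \tag{S.4}$$
This proves (a).

For $0<A\le\sqrt N$, let $\psi(\theta)=(1-|\theta|/A)_+$. Integrating (S.4) by parts gives
$$\int\delta\psi^2\le\varepsilon\int\psi^2+4\int f\psi\psi'\le\varepsilon\int\psi^2+4\Big(\int\delta\psi^2\Big)^{1/2}\Big(\int\psi'^2\Big)^{1/2}.$$
Since $\int\psi^2=2A/3$ and $\int\psi'^2=2/A$, we obtain
$$\int\delta\psi^2\le(\sqrt\varepsilon+7/A)^2\int\psi^2. \tag{S.5}$$
Taking $A=\sqrt N$ and averaging over the other coefficients proves (b).

For (c), set the other coefficients to zero. Inequality (S.5) with $A=\varepsilon^{-1/2}$ gives $\int_{-1}^1\delta\le C\sqrt\varepsilon$. Direct integration of (S.4) gives $\int_{-1}^1\delta\le2\varepsilon+4\kappa$. So $\int_{-1}^1\delta\le C\kappa_*$.

To pass from this average to $\theta=0$, consider the statistic $W=\sqrt N\hat\beta_r-x_r^\top y/\sqrt N$, where $y$ is the window's response. Under $\theta$,
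$$W=(\sqrt N\hat\beta_r-\theta-Z)+\theta(1-V).$$
Thus $E_\theta W^2\le2\delta(\theta)+4/N$ for $|\theta|\le1$. A change of measure yields
$$C\kappa_*\ge\int_{-1}^1E_\theta W^2\,d\theta=E_0\Big[W^2\int_{-1}^1\cosh(\theta Z)e^{-\theta^2V/2}\,d\theta\Big]\ge\frac2eE_0[W^2;V\le2].$$

Under $\theta=0$, the event $\{V\le2,\ |Z|\le\sqrt N\}$ fails with probability at most $Ce^{-cN}$. On this event, clipping $\hat\beta_r$ can only decrease $|\sqrt N\hat\beta_r-Z|=|W|$. Off it, the clipped difference is at most $\sqrt N+|Z|$, which contributes $o(1/N)$ to the second moment. This proves (c). ∎

### S5. Proof of Lemma 3

Restrict all $p$-vectors to the coordinates in $J$. The vectors $g_j=(X^{(j)})^\top e^{(j)}/\|e^{(j)}\|$ are independent $\mathcal N(0,I_q)$, and are independent of $\beta$ and of the variables $\chi_j=\|e^{(j)}\|/\sqrt n$. We have $Z^{(b)}=T^{-1/2}\sum_{j=a}^b\chi_jg_j$ and $E(\chi_j-1)^2\le E(\chi_j^2-1)^2=2/n$.

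For $1\le u\le T$, let $B_u=g_T+\dots+g_{T-u+1}$. For $u<T$, define
$$\mathcal E_u=B_u+\sum_{j=T+1}^{2T-u}g_j-\sqrt{TN}\,(\hat\beta^{(2T-u)}-\beta).$$
Put $d=T\delta'$. By the hypothesis and Minkowski's inequality, $E\|\mathcal E_u\|^2\le qd$.

At time $2T-u$, batch $T-u$ has just expired. By weak forgetting, $\mathcal E_u$ is independent of that batch given $\beta$. Therefore
$$E\langle\mathcal E_u,g_{T-u}\rangle=0. \tag{S.6}$$

Let $\mathcal Z=(\beta,\omega,D_{T+1},\dots,D_{2T})$, which is independent of $B=(B_1,\dots,B_T)$. The difference $\mathcal E_u-B_u$ is a function of $(M_T,\mathcal Z)$. With $\rho=d/(1+d)$, put
$$R_u=(1-\rho)\mathcal E_u-\rho g_{T-u}.$$
Since $g_{T-u}=B_{u+1}-B_u$, the difference $R_u-B_u$ is a function of $(B_{u+1},M_T,\mathcal Z)$. By (S.6),
$$E\|R_u\|^2\le q\{(1-\rho)^2d+\rho^2\}=q\rho.$$

Write $\mathsf h$ for differential entropy in bits. Gaussian vectors maximize entropy under a second-moment constraint, so
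$$\mathsf h(B_u\mid B_{u+1},\dots,B_T,M_T,\mathcal Z)\le\frac q2\log_2(2\pi e\rho).$$
On the other hand,
$$\mathsf h(B_u\mid B_{u+1},\dots,B_T)=\frac q2\log_2\frac{2\pi eu}{u+1}.$$
By Kraft's inequality and the chain rule for mutual information,
$$E|M_T|\ge I(B;M_T\mid\mathcal Z)=I(B;M_T,\mathcal Z)\ge\frac q2\sum_{u=1}^{T-1}\Big\{\log_2\frac1\rho+\log_2\frac u{u+1}\Big\}.$$
The right side is the claimed bound. ∎

### S6. Proofs of Theorems 1 and 2 and Corollary 1

*Lower bounds.* We have $\Psi(\delta)\gtrsim\min\{T,1/\delta\}$, and concavity gives $\Psi(x\delta)\ge\Psi(\delta)/x$ for $x\ge1$. Assumption 1 gives $1/n=o(\varepsilon)$ and $\log T=o(\min\{T,\varepsilon^{-1/2}\})$. We apply Lemma 3 three times.

- With Lemma 2(a), the prior $\beta=0$ and $q=p$, it gives $\mathsf M(\varepsilon,0)\ge(1-o(1))p\Psi(\varepsilon)$.
- With Lemma 2(b) and $q=s$, it gives $\mathsf M(\varepsilon,\kappa)\ge(1-o(1))s\Psi(\varepsilon)$.
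- With Lemma 2(c), it gives $\mathsf M(\varepsilon,\kappa)\gtrsim p\min\{T,1/\kappa_*\}$, since clipping preserves both the memory and weak forgetting.

These are the lower bounds in both theorems. They also apply to the general model, which contains the standard one.

*Regrouping.* For an integer $\ell\ge2$, split time into consecutive groups of $\ell$ batches. Feed $\ell^{-1/2}\sum v_j$, summed over each finished group, to an algorithm with window length $T'=\lfloor T/\ell\rfloor-1$. For $\ell=1$, use the original stream and $T'=T$. Return $\hat\beta=\hat\mu/\sqrt{\ell n}$.

The last $T'$ finished groups always lie in the original window, so perfect forgetting is preserved. The unfinished group costs $O(p\log N)$ bits. The new stream has the same variances, and it is regular by Rosenthal's inequality. The standardized risk is multiplied by $T/(\ell T')$. This factor is $1$ if $\ell=1$, and at most $(1-2\ell/T)^{-1}$ otherwise.

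*Upper bound in Theorem 1.* Let $A=\min\{\sqrt p,\log N\}$ and $\ell=\max\{1,\lfloor\varepsilon T/A\rfloor\}$. Then
$$T/(\ell T')=1+o(\varepsilon),\qquad\varepsilon T'\le2A,\qquad\log^4N=o(T').$$
Apply Algorithm 1 with $d\le\varepsilon T'$, so that $(1+d)/L\to0$. By Lemma 1 and Proposition 1, the estimator is unbiased, and its standardized risk is at most
$$(1+o(\varepsilon))\{1+(1+o(1))d/T'\}.$$
Hence (2.1) holds for some $d=(1-o(1))\varepsilon T'$.

Since $\log(1+1/d)\ge1/(1+d)\ge1/(1+2A)$, we have $R\sim\frac p2\log_2(1+1/d)\to\infty$ and $p\sqrt{T'}\log N=o(T'R)$. The memory is therefore at most
$$(1+o(1))\frac{pT'}2\log_2\Big(1+\frac1{\varepsilon T'}\Big).$$
If $\ell=1$, this is the claim. If $\ell\ge2$, then $\varepsilon T'\ge A-2\varepsilon\to\infty$, and both this expression and $p\Psi(\varepsilon)$ are asymptotic to $p/(2\varepsilon\log2)$.

*Upper bound in Theorem 2.* If $\kappa<\varepsilon$, then $\kappa_*\le2\varepsilon$, and Theorem 1 suffices. Suppose $\kappa\ge\varepsilon$, and take $\ell=\max\{1,\lfloor\varepsilon T/10\rfloor\}$. Then
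$$1/\varepsilon\le T'\le20/\varepsilon,\qquad T/(\ell T')\le(1-\varepsilon/5)^{-1}.$$
Apply Algorithm 2, with $H$ the largest power of two not exceeding $\min\{\kappa/\varepsilon,\varepsilon^{-1/2}\}$.

By Lemma 1, in either model the regrouped stream has mean $\sqrt{\ell n}\beta_r+o(\varepsilon/\sqrt{T'})$ in coordinate $r$. So at most $s$ of its coordinate means exceed $T'^{-1/2}$ in absolute value. By Proposition 2, the standardized risk is at most
$$(1-\varepsilon/5)^{-1}\{1+C\eta^2\varepsilon+o(\varepsilon)\}\,\sigma^2\Theta_{rr},$$
and the standardized bias is at most $C\eta H\varepsilon+o(\varepsilon)$. For a small fixed $\eta$, both requirements in (2.1) hold eventually. The memory is
$$O\Big(\frac s\varepsilon+\frac p{H\varepsilon}+p\log^2N\Big)=O\Big(\frac s\varepsilon+\frac p{\kappa_*}\Big),$$
because $H\varepsilon\asymp\kappa_*$ and $\log^2N=o(\varepsilon^{-1/2})$.

*Corollary 1.* In both constructions, Propositions 1 and 2 give $\sqrt{T'}(\hat\mu_r-\bar v_r)\to0$ in $L^2$, uniformly. Lyapunov's theorem applies uniformly to the mean $\bar v_r$ of the $T'$ regular inputs. Lemma 1 and $\ell T'/T\to1$ complete the proof. ∎

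## References

Ben Basat, R., G. Einziger, R. Friedman, and Y. Kassner (2016). Efficient summing over sliding windows. arXiv:1604.02450.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*.

Cherapanamjeri, Y., S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty (2025). The space complexity of learning-unlearning algorithms. In *Conference on Learning Theory*.

Datar, M., A. Gionis, P. Indyk, and R. Motwani (2002). Maintaining stream statistics over sliding windows. *SIAM Journal on Computing 31*.

Derpich, M. S. and J. Østergaard (2012). Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources. *IEEE Transactions on Information Theory 58*.

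Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory 21*.

Ghazi, B., P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang (2023). Ticketed learning-unlearning schemes. In *Conference on Learning Theory*.

Gorbunov, A. K. and M. S. Pinsker (1973). Nonanticipatory and prognostic epsilon entropies and message generation rates. *Problems of Information Transmission 9*.

Guo, X., X. Zhang, and H. Zhang. Online-forgetting process for debiased-Lasso using summary statistics. Manuscript.

Hodges, J. L. and E. L. Lehmann (1951). Some applications of the Cramér–Rao inequality. In *Proceedings of the Second Berkeley Symposium*.

Immorlica, N., B. Lucier, M. Mobius, and J. Siderius (2024). Online algorithms with limited data retention. arXiv:2404.10997.

Javanmard, A. and A. Montanari (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Annals of Statistics 46*.

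Li, C. T. and A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory 64*.

Li, Y., C.-H. Wang, and G. Cheng (2021). Online forgetting process for linear regression models. In *International Conference on Artificial Intelligence and Statistics*.

Radić, L., V. Singhal, and A. Sanyal (2026). Why forget-only unlearning needs memorization. arXiv:2610.10519.

Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research 11*.

Steinhardt, J. and J. Duchi (2015). Minimax rates for memory-bounded sparse linear regression. In *Conference on Learning Theory*.

Tatikonda, S., A. Sahai, and S. Mitter (2004). Stochastic linear control over a communication channel. *IEEE Transactions on Automatic Control 49*.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics 42*.

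Wu, Z., Z. Wang, and M. Deng (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B 76*.
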